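# Optimal LLM Watermarking from One Counting Inequality: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a Large Language Model (LLM) should detect generated text while limiting false positives and distortion. He, Liu, Wang, Mao and Bu determined the minimum Type-II error under these constraints and described the jointly optimal schemes and detectors. We give a short, self-contained proof built on one counting inequality. It yields the lower bound for general distortions and the closed form for total variation, and its equality case determines the optimal detectors. One original claim, that no detector outside their class is optimal, is false as stated. We prove that it holds, after deleting unused keys, exactly when the false positive level is below the reciprocal of the number of texts.

## 1 Introduction

Watermarking lets the provider of an LLM recognize its output by making the text depend on a secret key. A false accusation is costly, so the false positive rate must be small whatever a human writes. The basic question is how often watermarked text must then go undetected.

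Huang et al. [2] answered this question for total variation distortion. He et al. [1] optimized the scheme and the detector jointly, under a general distortion. Their main result has two parts: the minimum error [1, Theorem 1] and the designs attaining it [1, Theorem 2].

The proof in [1] uses a separate argument for each converse statement. It first bounds the detection probability text by text. It then studies how the optimal text distribution differs from the original one. Finally, it introduces a second optimization problem and divides detectors into three cases.

All three arguments can be replaced by one observation: *if the generated text lies in a set $S$, then either it is missed or the detector accepts a member of $S$.*

The paper makes the following contributions:

- In Section 2, we state the problem in terms of the set of texts that a key accepts.
- In Section 3, we recover Theorem 1 of [1] in full, together with the optimality of every design in its Theorem 2. We also refute the literal necessity claim of that theorem and prove a corrected version. The complete proofs are Appendices B and C, which use no outside result.
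- In Section 4, we show that the correction is sharp. The main proof does not depend on this section.

## 2 Preliminaries and Problem Formulation

**Notations.** Let $\mathcal X=\mathcal V^T$ be the set of length-$T$ texts over a finite vocabulary, and let $N=|\mathcal X|\ge2$. Write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. For a level $\alpha\in(0,1)$, the *excess* of a distribution $P$ on $\mathcal X$ is
$$h(P)=\sum_{x}(P(x)-\alpha)_+ .$$

**Watermarking Schemes.** A scheme is the joint law of a text $X\in\mathcal X$ and a key $\zeta\in\mathcal Z$. The key is the auxiliary sequence of [1]. Its alphabet is part of the design and may be discrete or continuous.

We write $P$ for the law of $X$ and $Q$ for the law of the unwatermarked LLM. The scheme is *$\epsilon$-distorted* if $\mathsf D(P,Q)\le\epsilon$, where $\mathsf D$ is a distortion function with $\mathsf D(Q,Q)=0$. An example is total variation, $\mathsf D_{\mathsf{TV}}(P,Q)=\max_S|P(S)-Q(S)|$.

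**Hypothesis Testing for Watermark Detection.** A detector is a measurable map $\gamma:\mathcal X\times\mathcal Z\to\{0,1\}$. Following [2], we work with its *regions*
$$A_z=\{x:\gamma(x,z)=1\},\qquad A=A_\zeta .$$
The Type-II error is $\beta_1=\Pr(X\notin A)$.

Human text is independent of the key. If it has law $Q'$, the Type-I error is $\sum_xQ'(x)\Pr(x\in A)$. This is at most $\alpha$ for every $Q'$ exactly when
$$\Pr(x\in A)\le\alpha\quad\text{for all }x\in\mathcal X. \tag{1}$$

**Optimization Problem.** Let $\beta_1^*(Q,\alpha,\epsilon)$ be the infimum of $\beta_1$ over all detectors and $\epsilon$-distorted schemes satisfying (1). A detector is *$\alpha$-optimal* if, for every $Q$ and $\epsilon\ge0$, some such scheme attains $\beta_1^*(Q,\alpha,\epsilon)$ with it.

As in [1], we take $h$ to have a minimizer $P^*$ on $\{P:\mathsf D(P,Q)\le\epsilon\}$. This is automatic when the set is closed. Without a minimizer, the same proof gives (2) below with an infimum.

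## 3 Jointly Optimal Watermarking Scheme and Detector

**Error–Distortion Trade-off.** We begin with the optimal value.

**Theorem 1 (Universally minimum Type-II error).** *For all $Q$, $\alpha$ and $\epsilon$,*
$$\beta_1^*(Q,\alpha,\epsilon)=\min_{P:\,\mathsf D(P,Q)\le\epsilon}h(P), \tag{2}$$
*and this value is attained with text law $P^*$. For total variation,*
$$\beta_1^*(Q,\alpha,\epsilon)=\max\{0,\ 1-N\alpha,\ h(Q)-\epsilon\}. \tag{3}$$
*In particular, (3) equals $(h(Q)-\epsilon)_+$ whenever $\sum_x(\alpha-Q(x))_+\ge\epsilon$.*

The proof is in Appendix B. Every lower bound in the theorem comes from the inequality
$$\beta_1\ge P(S)-\alpha|S|\qquad(S\subseteq\mathcal X).$$
The three terms of (3) correspond to three choices of $S$.

**Jointly Optimal Design.** The class $\Gamma^*$ of [1] consists of the detectors $\gamma(x,z)=\mathbf 1\{x=g(z)\}$, where $g$ maps $\mathcal Z$ onto a proper superset of $\mathcal X$. Equivalently, the regions of $\gamma$ are exactly the $N$ singletons and the empty set. A key with empty region is called *redundant*.

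Given $\gamma\in\Gamma^*$ and a distribution $P$, the *thinning scheme* of [2, 1] is as follows:

- Draw $X\sim P$.
- With probability $1\wedge(\alpha/P(X))$, choose a key with region $\{X\}$, by any rule.
- Otherwise, choose a redundant key.

**Theorem 2 (Jointly optimal schemes and detectors).**

1. *Every $\gamma\in\Gamma^*$ is $\alpha$-optimal for every $\alpha$. The optimum is attained by the thinning scheme with $P=P^*$.*
2. *If $\alpha<1/N$, a detector is $\alpha$-optimal if and only if its restriction to some set of keys belongs to $\Gamma^*$.*
3. *The same condition characterizes the detectors that are optimal at all levels simultaneously. On an alphabet of $N+1$ keys, these are exactly the members of $\Gamma^*$.*

The proof is in Appendix C. The formal statement in [1, Appendix D] claims more: that at any fixed level, the optimal detectors are precisely $\Gamma^*$. This is the only assertion of the two original theorems that we do not prove, and it is false.

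**Example 1 (Optimal detectors outside $\Gamma^*$).** At any level, add to a member of $\Gamma^*$ a key that accepts every text. The detector leaves $\Gamma^*$ but stays optimal, since the new key need not be used.

Deleting unused keys does not always repair the claim. Take $\mathcal X=\mathcal Z=\{a,b\}$, $\alpha=\frac12$ and $\gamma(x,z)=\mathbf 1\{x=z\}$. Given $P$, suppose by symmetry that $P(a)\ge\frac12$. Give the text–key pairs $(a,a),(a,b),(b,b)$ the masses $\frac12,\ P(a)-\frac12,\ P(b)$. The key is uniform, so (1) holds, and $\beta_1=P(a)-\frac12=h(P)$. Thus $\gamma$ is $\alpha$-optimal although it has no redundant key.

**Discussion of the Simplification.** The table compares the converse arguments.

| Conclusion | Argument in [1, Appendices C and D] | Argument here |
|---|---|---|
| General lower bound | Two bounds for each text, then a sum of minima | $S=\{P>\alpha\}$ |
| Total variation bound | Estimates of $Q-P^*$, split by sign and by level sets of $P^*$ | $S=\emptyset,\ \mathcal X,\ \{Q>\alpha\}$ |
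| Form of the detector | A second optimization problem and three cases, two checked only on small alphabets | Equality at $S=\mathcal X$ |

The first row was already short in [2, 1], and we keep their construction. The savings are in the other two rows. Since $S$ can be chosen from $Q$, the total variation bound requires no knowledge of the optimizer. Since the inequality comes from a pointwise one, its equality case determines the regions directly.

## 4 Extension to Levels $\alpha\ge1/N$

Example 1 extends to every level not covered by Theorem 2(2). Say that $\gamma$ *marks $R$ perfectly* if some scheme with text law $R$ satisfies (1) and has $\beta_1=0$.

**Proposition 3 (Optimal detectors at larger levels).** *Let $\alpha\ge1/N$ and $m=\lceil1/\alpha\rceil$.*

1. *A detector is $\alpha$-optimal if it perfectly marks every distribution $R\le\alpha$ with at most $m$ atoms. The converse holds if $\mathsf D(P,Q)=0$ implies $P=Q$.*
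2. *The detector $\mathbf 1\{x=z\}$ with $\mathcal Z=\mathcal X$ is $\alpha$-optimal.*
3. *Some $\alpha$-optimal detector has at most $m^2\lceil m\log_2N\rceil$ keys.*

The proof is in Appendix D. Part 2 shows that the threshold in Theorem 2(2) is exact.

Part 3 shows that optimal detectors can be very different from $\Gamma^*$. For $|\mathcal V|=2^{15}$, $T=200$ and $\alpha=10^{-5}$, fewer than $2^{62}$ keys suffice, whereas a member of $\Gamma^*$ has more than $2^{3000}$. This is an existence result and gives no efficient algorithm. The law of the key still depends on $Q$.

## A Other Related Literature

Random regions, the thinning scheme and the optimal value for total variation are due to Huang et al. [2, Theorem 3.2]. The transfer of mass from above $\alpha$ to below $\alpha$ is described in [1]. An equivalent form of (3) appears in [3, Theorem 1] and, as a lower bound, in [4, Lemma 1]. The later converses in [3, 5] keep the order of [1]: they bound the error for each text law and then minimize over that law.

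Our inequality combines the easy direction of Strassen's coupling theorem [7] with a union bound. It reflects the standard identity $h(P)=\max_S(P(S)-\alpha|S|)$. The contribution here is to obtain all the converse statements from it.

Overlapping regions occur in [4, Theorem 3], where the detector may depend on $Q$. The detectors of Proposition 3 serve every $Q$. In the multi-bit setting, [6] corrects an earlier construction by enlarging the class of decoders and decomposing distributions into vectors of fixed support size. Appendix D uses a related classical tool, the decomposition into flat sources [8], along with maximal coupling and the usual random construction of perfect hash families [9].

## B Proof of Theorem 1

**Lower bound.** Fix any detector and scheme satisfying (1), and any $S\subseteq\mathcal X$. If $X\in S$, then $X\notin A$ or $X\in A\cap S$. Hence
$$\mathbf 1\{X\in S\}\le\mathbf 1\{X\notin A\}+|A\cap S|. \tag{4}$$
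By (1), $\mathbb E|A\cap S|=\sum_{x\in S}\Pr(x\in A)\le\alpha|S|$. Taking expectations in (4) gives
$$\beta_1\ge P(S)-\alpha|S|. \tag{5}$$
For $S=\{x:P(x)>\alpha\}$, this reads $\beta_1\ge h(P)$.

**Attainment.** In the thinning scheme, $A$ is $\{X\}$ or $\emptyset$, and $\Pr(A=\{x\})=P(x)\wedge\alpha$. So (1) holds, and
$$\beta_1=1-\sum_x\big(P(x)\wedge\alpha\big)=h(P).$$
Taking $P=P^*$ proves (2).

**Total variation.** Apply (5) to $\emptyset$, to $\mathcal X$ and to $\{x:Q(x)>\alpha\}$, using $P(S)\ge Q(S)-\epsilon$ for the last set. This gives the three lower bounds in (3).

Let $d=\sum_x(\alpha-Q(x))_+$, so that $h(Q)-d=1-N\alpha$. Move mass $t=\min\{h(Q),d,\epsilon\}$ from the entries of $Q$ above $\alpha$ to those below, letting no entry cross $\alpha$. This is possible because $t\le h(Q)$ and $t\le d$. The resulting distribution is at distance $t\le\epsilon$ from $Q$. Its excess is $h(Q)-t$, which is the right side of (3).

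Finally, if $d\ge\epsilon$, then $1-N\alpha\le h(Q)-\epsilon$, so the middle term of (3) can be dropped. ∎

## C Proof of Theorem 2

**Sufficiency.** The attainment step above holds for every $\gamma\in\Gamma^*$, which proves part 1. A detector with a restriction in $\Gamma^*$ is also optimal at every level, by using only the keys of that restriction.

**Necessity.** Let $\gamma$ be $\alpha$-optimal with $\alpha<1/N$. For uniform $Q$, an optimal scheme has $\beta_1\le h(Q)=1-N\alpha$. By (4) with $S=\mathcal X$, and then (1),
$$1\le\mathbb E\big[\mathbf 1\{X\notin A\}+|A|\big]=\beta_1+\sum_x\Pr(x\in A)\le(1-N\alpha)+N\alpha=1 .$$
Both inequalities are therefore equalities. The first forces $|A|\le1$ almost surely, and the second forces $\Pr(x\in A)=\alpha$ for every $x$.

Thus each singleton occurs as a region with probability $\alpha>0$, and the empty set occurs with probability $1-N\alpha>0$. Keeping one key for each of these $N+1$ regions gives a restriction in $\Gamma^*$. This proves part 2.

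A detector optimal at all levels is optimal at some level below $1/N$. If it has only $N+1$ keys, the restriction just found is the whole detector. This proves part 3. ∎

## D Proof of Proposition 3

**Part 1.** Consider the polytope of distributions $R\le\alpha$. A vertex has at most one entry in $(0,\alpha)$, since mass could be shifted in either direction between two such entries. A vertex with $k$ atoms therefore has $(k-1)\alpha<1$, so $k\le m$. By hypothesis, every vertex is marked perfectly. Mixing schemes preserves both (1) and $\beta_1=0$, so every $R\le\alpha$ is marked perfectly.

Since $\sum_x(P^*(x)\wedge\alpha)\le1\le N\alpha$, there is a distribution $R$ with $P^*\wedge\alpha\le R\le\alpha$. Let $(Y,\zeta)$ be a perfect scheme for $R$. Generate $X\sim P^*$ from $Y$ by a maximal coupling, that is, one with $\Pr(X=Y=x)=P^*(x)\wedge R(x)$ for all $x$. The law of $\zeta$ is unchanged, so (1) holds. As $Y\in A$ almost surely,
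$$\Pr(X\notin A)\le\Pr(X\ne Y)=\sum_x(P^*(x)-R(x))_+\le h(P^*).$$
By Theorem 1, the detector is $\alpha$-optimal.

For the converse, take $Q=R$ and $\epsilon=0$. An optimal scheme then has text law $R$ and error $h(R)=0$.

**Part 2.** The scheme $\zeta=X\sim R$ marks every $R\le\alpha$ perfectly. Apply part 1.

**Part 3.** Let $L=\lceil m\log_2N\rceil$, and draw independent uniformly random maps $\phi_1,\dots,\phi_L:\mathcal X\to\{1,\dots,m^2\}$. Each fails to be injective on a given $m$-set with probability at most $\binom m2/m^2<\frac12$. The probability that all of them fail on some $m$-set is thus less than $N^m2^{-L}\le1$. Fix maps such that, on every $m$-set, at least one is injective.

Use the $m^2L$ keys $(i,v)$ and the detector
$$\gamma(x,(i,v))=\mathbf 1\{\phi_i(x)=v\}.$$
Let $R\le\alpha$ have at most $m$ atoms. Since $m\le N$, its support lies in an $m$-set, so some $\phi_i$ is injective on it. Draw $X\sim R$ and set $\zeta=(i,\phi_i(X))$. Then $X\in A$ always. For any $x$, at most one atom of $R$ is mapped to $\phi_i(x)$, so $\Pr(x\in A)\le\alpha$. Hence $R$ is marked perfectly, and part 1 applies. ∎
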